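# UNWEIGHTED MATROID MATCHING: THE PRICE OF INDUCED MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matroid matching has two inputs, a graph and a matroid on its vertices, and it requires exponentially many queries when the matroid is given by an oracle. We ask which graphs make the problem easy for *every* matroid, and we answer this in the unweighted case. If the graph has $n$ vertices and its largest induced matching has $t$ edges, an optimal solution can be found deterministically in time $2^t n^{O(1)}$ from an independence oracle. Conversely, on every graph with $t\ge 2$, $\Omega(2^t/\sqrt t)$ queries are necessary in the worst case. Hence the unweighted oracle problem is polynomial on a hereditary class of graphs exactly when $t$ is bounded on the class. The algorithm rests on a formula of Tutte–Berge type valid for all matroids. We also obtain additive error $\epsilon t$ in polynomial time for each fixed $\epsilon>0$. Finally, on every graph, the largest additive integrality gap of the natural unweighted LP lies between $(t-1)/2$ and $t/2$.

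**Key words.** matroid, matching, induced matching, oracle complexity, Gallai–Edmonds decomposition.

**AMS subject classifications.** 05B35, 05C70, 68Q25, 90C27.

## 1. Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices and $\mathcal M$ a matroid on $V$. A matching $N$ is *independent* if the set $V(N)$ of vertices it covers is independent in $\mathcal M$. The matroid matching problem asks for an independent matching of maximum size, and we denote this size by $\nu(G,\mathcal M)$. Lovász solved the problem for linearly represented matroids [13, 14]. For matroids given by an independence oracle, it requires exponentially many queries [8, 14].

The search for tractable cases has concentrated on the matroid, and the graph is usually eliminated at the outset. Lee, Sviridenko and Vondrák [10], for example, start from the definition above and split each vertex into parallel copies, one for each incident edge. This gives an equivalent instance in which the edges are disjoint, that is, an instance of *matroid parity*. The reduction preserves the optimum, but it discards whatever structure the graph had.

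In this paper we keep the graph and leave the matroid unrestricted:

> Given a graph $G$, how hard is it to solve matroid matching on $G$ for all oracle matroids?

The answer depends on one classical parameter. A matching is *induced* if no edge of $G$ joins two of its edges. Let $t=t(G)$ be the size of a largest induced matching. The known hard instances can be planted on an induced matching, which forces about $2^t$ queries. Our main result is that, up to a polynomial factor, no other feature of the graph costs anything.

Even $t=1$ is a substantial case, since it contains the problem of finding a common base of two matroids of rank $k$. To see this, take their direct sum, join the two copies of each element, and make one copy of the ground set a clique. The independent matchings of size $k$ then correspond to the common bases.

**Literature overview.** Among restricted matroids, the weighted problem is solved for gammoids [18] and for linearly represented matroids [7]. Min-max theorems extend to settings in which double circuits are well behaved or absent [2, 15]. Lovász [13] also gave a reduction theorem for arbitrary matroids, with non-trivial double circuits as the case that it leaves unresolved.

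For arbitrary matroids, local search gives a PTAS in the unweighted case [10]. Exchanges of $\lceil 1/\epsilon\rceil$ pairs suffice for ratio $1+\epsilon$. This was shown by Hamada and Iwata [6] for linear matroids, and in general by Hajiaghayi and Mittal [5], who also gave a PTAS for the weighted problem. The natural LP has integrality gap $\Omega(n)$ [10].

Two lines of work are close in spirit to our question. The first concerns delta-matroids. Feder and Ford [3] gave oracle algorithms for delta-matroid intersection when certain two-element relations are excluded, and Kazda, Kolmogorov and Rolínek [9] solved the parity problem for direct sums of explicitly listed even delta-matroids. The second is the study by Fomin, Golovach, Korhonen and Saurabh [4] of stable sets that are independent in an oracle matroid, on restricted graph classes. We know of no earlier polynomial-time algorithm for matroid matching that covers all matroids on all graphs with $t=1$.

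Our proofs borrow three ideas. Lemma 2.2 is an algorithmic form of the composition theorem for delta-matroids of Bouchet and Cunningham [1]; similar walks appear in [3, 9]. Adding edges until only universal vertices and disjoint cliques remain comes from Lovász' proof of Tutte's theorem [12]. Keeping several matchings of equal size and shrinking the intersection of their spans comes from his algorithm for linear matroids [14]. The new points are that the added edges can be removed again in polynomial time for every matroid, and that each clique costs only one binary choice.

**Our results.** The following statements concern the unweighted problem, with an arbitrary matroid given by an independence oracle.

We give a deterministic exact algorithm with running time $2^t n^{O(1)}$ (Theorem 4.1). It does not need to know $t$. The classical construction of [8, 14] shows that $\Omega(2^t/\sqrt t)$ queries are necessary on every graph with $t\ge2$, even with randomization (Theorem 6.1). So the complexity is determined, up to a polynomial factor, for each individual graph.

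It follows that a class of graphs admits a polynomial-time algorithm if and only if $t=O(\log n)$ on the class. For a class closed under induced subgraphs, this means that $t$ is bounded. Examples are split graphs, complements of chordal graphs, and graphs of bounded stability number. For fixed $p>0$, the algorithm is also polynomial on the random graph $G(n,p)$ with probability tending to 1. On arbitrary graphs it takes time $2^{n/2}n^{O(1)}$, which is optimal up to the polynomial factor; enumerating vertex sets takes $2^n$.

The structural result behind the algorithm is a min-max formula (Theorem 3.2). It expresses $\nu(G,\mathcal M)$ through instances whose graph is a disjoint union of cliques, at most $t$ of which contain an edge.

The same method finds a solution of size at least $\nu-\epsilon t$ in polynomial time, for fixed $\epsilon>0$ (Theorem 5.1). This improves on the error $\epsilon\nu$ of the approximation schemes in [5, 10] whenever $t<\nu$. We also determine the largest additive gap of the natural LP on each graph, to within $1/2$ (Theorem 6.3). The restriction to unit weights is necessary for the exact algorithm: with vertex weights in $\{0,1\}$, exponentially many queries are needed already for $t=1$ (Proposition 6.4).

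Section 2 proves an exchange lemma, and §3 uses it for the reduction to cliques. The exact algorithm is in §4 and the approximation algorithm in §5. Section 6 contains the lower bounds and the analysis of the LP.

## 2. An exchange lemma

We write $r$ for the rank function of $\mathcal M$, $\mathrm{sp}$ for its span operator, and $\mathcal M/A$ for the contraction of $A$. An oracle query takes unit time. See [17] for basic matroid theory and for the matroid intersection algorithm.

We use the exchange axiom in the following form.

**(E)** *If $B,B'$ are independent sets of equal size and $a\in B\triangle B'$, then there is $b\in B\triangle B'$, $b\neq a$, such that $B\triangle\{a,b\}$ is independent and has the same size as $B$.*

Indeed, if $a\in B$, augment $B-a$ from $B'$. If $a\in B'$ and $B+a$ is dependent, take $b\notin B'$ on its unique circuit. If $a\in B'$ and $B+a$ is independent, take any $b\in B\setminus B'$.

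**Definition 2.1.** *Let $H$ be a graph on $V$. A* configuration *in $H$ is a pair $(N,X)$, where $N$ is a matching of $H$, $X\subseteq V\setminus V(N)$, and $V(N)\cup X$ is independent. Its* size *is $2|N|+|X|$, and $X$ is its* loose set.

**Lemma 2.2.** *Let $(N,X)$ and $(N',X')$ be configurations of equal size in $H$, and let $x\in X\triangle X'$. In polynomial time, we can find $y\in X\triangle X'$, $y\ne x$, and a configuration in $H$ of the same size with loose set $X\triangle\{x,y\}$.*

We call this operation *flipping $x$ in $(N,X)$ toward $(N',X')$*.

*Proof.* Create a copy $v_e$ of $v$ for each $e\in N\cup N'$ and $v\in e$, and a copy $v_*$ for each $v\in X\cup X'$. Copies of the same vertex are parallel: a set of copies is independent if they are copies of distinct vertices that form an independent set of $\mathcal M$. The two configurations become independent sets $B,B'$ of equal size. Conversely, an independent set that contains both or neither of the two copies belonging to each edge describes a configuration.

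Start with $a=x_*$. Apply (E) and replace $B$ by $B\triangle\{a,b\}$. If $b=y_*$ for some vertex $y$, stop. Otherwise $b=u_e$ for an edge $e=uv$, and we repeat with $a=v_e$.

Before each application of (E), every edge has both or neither of its copies in $B\triangle B'$, with one exception: if $a$ belongs to an edge, then $a$ is the only copy of that edge in $B\triangle B'$. So when $b=u_e$, the copy $v_e$ is still in $B\triangle B'$ afterwards, and the invariant continues to hold.

Each application removes two elements from $B\triangle B'$. The process therefore stops after $O(n)$ steps, at some $y\ne x$. At that point the invariant holds without exception, so $B$ describes a configuration. The only starred copies that changed are $x_*$ and $y_*$. □

## 3. Reduction to disjoint cliques

**Definition 3.1.** *For $A\subseteq V$, let*
$$\mu(A)=\max\Big\{\sum_K\big\lfloor |B\cap K|/2\big\rfloor\ :\ B\text{ independent in }\mathcal M/A\Big\},$$
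*where $K$ ranges over the components of $G-A$.*

Thus $\mu(A)$ is the optimum for the matroid $\mathcal M/A$ after each component of $G-A$ has been made a clique. At most $t$ of these components contain an edge, because choosing one edge from each gives an induced matching.

**Theorem 3.2.** *For every graph $G$ and every matroid $\mathcal M$ on its vertex set,*
$$\nu(G,\mathcal M)=\min_{A\subseteq V}\big(r(A)+\mu(A)\big).$$
*Let $D$ be the set of vertices that lie outside $\mathrm{sp}(V(N))$ for some maximum independent matching $N$. Then the minimum is attained by the set of vertices outside $D$ that have a neighbor in $D$.*

For the free matroid this is the Tutte–Berge formula, with the Gallai–Edmonds set as a minimizer. One inequality follows from a simple observation.

**Lemma 3.3.** *Given an independent matching $N$ and $A\subseteq V$, we can find in polynomial time a matching $N'\subseteq N$ of $G-A$ that is independent in $\mathcal M/A$ and has at least $|N|-r(A)$ edges. In particular,*
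$$\nu(G,\mathcal M)\le r(A)+\mu(A).\tag{3.1}$$

*Proof.* Extend a base of $A$ to a base of $A\cup V(N)$. At least $|V(N)|-r(A)$ vertices are added. They lie in $V(N)\setminus A$ and form an independent set of $\mathcal M/A$. Keep the edges of $N$ with both ends among them. At most $r(A)$ edges are lost. □

Through the end of §5, we assume that $V$ contains two isolated vertices that are coloops of $\mathcal M$. Adding them changes neither $\nu$ nor $t$. In Theorem 3.2 they join $D$, and the proposed minimizer and its value stay the same. The assumption ensures that $r(V)\ge 2\nu+2$.

**Definition 3.4.** *Fix an integer $k\geq 0$. A* witness *for a vertex $v$ is a configuration $(N,\{v\})$ with $|N|=k$. Let $D$ be a nonempty set of vertices, each of which has a witness in $G$. Let $A$ be the set of vertices outside $D$ with a neighbor in $D$, and let $C=V\setminus(D\cup A)$. The* completion *$G_D$ is the graph on $V$ in which two distinct vertices are adjacent if*

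- (a) *they lie in the same component of $G[D]$, or*
- (b) *at least one of them is in $A$, or*
- (c) *both are in $C$.*

*An* improvement *in a graph $H$ on $V$ is either an independent matching of size $k+1$ in $H$, or a witness in $H$ for a vertex outside $D$.*

No edge of $G$ joins $D$ to $C$, so $G$ is a subgraph of $G_D$. The graph $G_D-A$ is a disjoint union of cliques, and each component of $G-A$ lies inside one of them. The next lemma is the main step of the paper.

**Lemma 3.5.** *In the setting of Definition 3.4, suppose that we are given a witness $(N_b,\{b\})$ in $G$ for each $b\in D$. Suppose that we are also given a matching of $G_D-A$ that is independent in $\mathcal M/A$ and has more than $k-r(A)$ edges. Then we can find an improvement in $G$ in polynomial time.*

*Proof of Theorem 3.2.* Take $k=\nu$ and $D$ as in the theorem. Then $D$ is the set of all vertices that have a witness in $G$, so $G$ has no improvement. The graph $G_D-A$ has a matching of size $\mu(A)$ that is independent in $\mathcal M/A$. By Lemma 3.5, $\mu(A)\le\nu-r(A)$. Together with (3.1), this proves the theorem. □

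*Proof of Lemma 3.5.* We first find an improvement in $G_D$, and then remove the added edges one by one.

*An improvement in the completion.* Choose an independent set $A_0\subseteq A$ of size $\min\{r(A),k+1\}$, and keep exactly $k+1-|A_0|$ edges of the given matching. Their ends together with $A_0$ form an independent set of size $2k+2-|A_0|$. Since $r(V)\ge2k+2$, we can extend this set by $|A_0|$ further vertices. Every vertex of $A$ is adjacent in $G_D$ to all other vertices, so the new vertices can be matched to $A_0$. This gives an independent matching of size $k+1$ in $G_D$.

*Removing one edge.* Build $G_D$ from $G$ by adding the missing edges one at a time. Add those of type (a) in order of increasing distance between their ends in $G[D]$. When such an edge $uv$ is added, some $b\in D\setminus\{u,v\}$ is then already adjacent to both $u$ and $v$.

Consider one addition, from $H\supseteq G$ to $H+uv$. We show how to turn an improvement in $H+uv$ into an improvement in $H$, using Lemma 2.2 at most once. Doing so for each of the $O(n^2)$ additions, in reverse order, proves the lemma. The given witnesses lie in $G$, so they are available throughout.

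Let $N$ be the matching of the improvement. If $uv\notin N$, there is nothing to do. Otherwise put $N_0=N-uv$.

*Case 1: $|N|=k+1$.* If an end of $uv$, say $u$, is outside $D$, then $(N_0,\{u\})$ is an improvement in $H$. Otherwise $uv$ has type (a), and we let $b\in D$ be a common neighbor of $u$ and $v$ in $H$. Augment $V(N_b)+b$ from the larger independent set $V(N)$. This gives a configuration $(N_b,\{b,b'\})$ of size $2k+2$.

If $b'\in\{u,v\}$, then $N_b+bb'$ is an independent matching of size $k+1$ in $H$. If not, flip $b'$ in $(N_b,\{b,b'\})$ toward $(N_0,\{u,v\})$. The new loose set is $\emptyset$, $\{b,u\}$ or $\{b,v\}$. It is thus empty or an edge of $H$, and in either case we obtain an independent matching of size $k+1$ in $H$.

*Case 2: the improvement is a witness $(N,\{z\})$ with $z\notin D$.* Now $Q=(N_0,\{u,v,z\})$ is a configuration in $H$. It has size $2k+1$, as does every witness. We distinguish the three types of $uv$.

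- *Type (a).* Let $b\in D$ be a common neighbor of $u$ and $v$ in $H$. Flip $z$ in $(N_b,\{b\})$ toward $Q$. The new loose set is $\{z\}$, $\{z,b,u\}$ or $\{z,b,v\}$. After adding the edge $bu$ or $bv$ in the last two cases, we have a witness for $z$.

- *Type (b), with $u\in A$.* Let $b\in D$ be a neighbor of $u$ in $G$. Then $b\ne v$, because $uv$ is not an edge of $G$. Flip $v$ in $Q$ toward $(N_b,\{b\})$. The new loose set is $\{z\}$, $\{u\}$ or $\{z,u,b\}$. After adding the edge $ub$ in the last case, we have a witness for $z$ or for $u$.

- *Type (c).* Take any $b\in D$ and flip $b$ in $(N_b,\{b\})$ toward $Q$. The new loose set is $\{u\}$, $\{v\}$ or $\{z\}$.

For each type, the vertices $u,v,z,b$ are distinct, so the lists of outcomes are complete. Every outcome gives a witness in $H$ for a vertex outside $D$. □

## 4. An exact algorithm

**Theorem 4.1.** *Given a graph $G$ and an independence oracle for a matroid on its vertices, a maximum-cardinality independent matching can be found deterministically in time $2^{t(G)}n^{O(1)}$.*

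By §3, what is needed is an algorithm for disjoint cliques. There, only the number of vertices chosen from each clique matters, so we have a polymatroid matching problem in the sense of [15].

Let $\mathcal M'$ be a matroid on at most $n$ elements, and let $K_0,\dots,K_p$ be disjoint subsets of its ground set. Define the set of *count vectors*
$$P=\big\{(|B\cap K_0|,\dots,|B\cap K_p|)\ :\ B\text{ independent in }\mathcal M'\big\}.$$
Intersecting $\mathcal M'$ with a partition matroid tests whether $x\in P$ in polynomial time, and finds a corresponding set $B$ if so. The *size* of $x$ is $|x|=\sum_i x_i$. A vector is *even* if all its coordinates are even.

Trying all even vectors would take time $n^{O(p)}$. The witnesses allow us to keep only two values for each coordinate $i\geq 1$.

**Lemma 4.2.** *Let $m\ge0$. Suppose that for each $i=1,\dots,p$ we are given a vector $w^i\in P$ of size $2m+1$ whose only odd coordinate is $i$. Then we can find odd integers $a_1,\dots,a_p$ in polynomial time with the following property. If $P$ contains an even vector of size $2m+2$, then it contains such a vector $x$ with $x_i\in\{a_i-1,a_i+1\}$ for all $i\ge1$.*

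*Proof of Theorem 4.1.* The algorithm maintains an integer $k$ and a nonempty list of independent matchings of size $k$ in $G$. It starts with $k=0$ and the empty matching, and works in rounds.

In each round, let $D$ be the set of vertices that lie outside $\mathrm{sp}(V(N))$ for some listed $N$. The list supplies a witness for every vertex of $D$, and $D$ contains the two added coloops. Define $A$ and $C$ as in Definition 3.4, and put $m=k-r(A)$. If $m<0$, apply Lemma 3.5 to the empty matching to get an improvement.

Suppose that $m\ge0$. Let $\mathcal M'=\mathcal M/A$ and $K_0=C$, and let $K_1,\dots,K_p$ be the components of $G[D]$ that contain an edge. Then $p\le t$.

For $i\ge1$, we construct $w^i$ as follows. Choose $v\in K_i$ and a listed $N$ with $v\notin\mathrm{sp}(V(N))$. Lemma 3.3 gives a matching $N'\subseteq N$ of $G-A$ that is independent in $\mathcal M'$, and we may take $|N'|=m$. Every listed matching spans $V\setminus D$, and hence spans $A$. Therefore
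$$\mathrm{sp}(V(N')\cup A)\subseteq\mathrm{sp}(V(N)),$$
and $V(N')+v$ is independent in $\mathcal M'$. Each edge of $N'$ lies inside some $K_j$, so the count vector of $V(N')+v$ can serve as $w^i$.

Now apply Lemma 4.2. For each of the $2^p$ choices of $x_i=a_i\pm1$, set $x_0=2m+2-\sum_{i\ge1}x_i$ and test whether $x\in P$.

- If a test succeeds, pair up the chosen vertices inside each $K_i$. This gives a matching of size $m+1$ in $G_D-A$ that is independent in $\mathcal M'$. Lemma 3.5 yields an improvement in $G$.
- If all tests fail, then $P$ has no even vector of size $2m+2$. Every component of $G-A$ that contains an edge lies inside some $K_i$, so $\mu(A)\le m$. By (3.1), $\nu\le k$, and we output any listed matching.

If the improvement is a matching of size $k+1$, we increase $k$ and restart the list with that matching. If it is a witness, we append its matching to the list, which enlarges $D$. So there are $O(n^2)$ rounds, each taking time $2^tn^{O(1)}$. □

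We turn to Lemma 4.2. Call a subset of $\{0,\dots,p\}\times\{1,\dots,n\}$ independent if the numbers of its elements in rows $0,\dots,p$ form a vector of $P$. This defines a matroid $\widehat{\mathcal M}$, namely the one induced from $\mathcal M'$ through the bipartite graph that joins all of row $i$ to all of $K_i$ [16]. Represent $x\in P$ by the set
$$S(x)=\{(i,j):j\le x_i\}.$$
The augmentation axiom and (E), applied to these sets, give two facts about $y,z\in P$.

**(P1)** If $|y|<|z|$, there is a coordinate $l$ with $y_l<z_l$ such that increasing $y_l$ by one gives a vector in $P$.

**(P2)** If $|y|=|z|$ and $y_j\ne z_j$, there is $l\ne j$ with $y_l\ne z_l$ such that moving both $y_j$ and $y_l$ one unit toward $z$ gives a vector in $P$ of the same size.

We call the move in (P2) a *step at $j$ toward $z$*. It can be found by trying every $l$. A vector is *between* $y$ and $z$ if this holds in each coordinate, and $y\equiv z$ means that $y-z$ is even.

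**Lemma 4.3.** *Let $y,z\in P$ have equal size, and suppose that $y-z$ has exactly two odd coordinates, one of which is $i$. In polynomial time, we can find $y'\in P$ of the same size, between $y$ and $z$, with $y'\equiv z$ and $|y'_i-y_i|=1$.*

*Proof.* Let $j$ be the other odd coordinate of $y-z$. Take a step at $j$ toward $z$, and let $l$ be the second coordinate that moves. If $l=i$, we are done. Otherwise coordinate $i$ has not moved, and the odd coordinates of the new difference are $i$ and $l$, so we can repeat. Each step reduces the distance to $z$, so the process ends within $n$ steps. □

*Proof of Lemma 4.2.* Call an even vector of size $2m+2$ in $P$ a *solution*. We fix $a_1,\dots,a_p$ in order, modifying the vectors $w^j$ as we go. At stage $i$, call $x$ *admissible* if $|x_l-a_l|\le1$ for $1\le l<i$. Every vector between two admissible vectors is admissible. We maintain two conditions, both trivial at stage 1:

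1. The vectors $w^i,\dots,w^p$ are admissible and have the sizes and parities stated in the lemma.
2. If there is a solution, then there is an admissible one.

Set $a_i=w^i_i$. For each $j>i$, apply Lemma 4.3 with $y=w^i$ and $z=w^j$, and replace $w^j$ by the result. The new $w^j$ has the same size and parities as before. It is admissible, and its $i$-th coordinate is $a_i\pm1$. This gives condition 1 for the next stage.

Now let $x$ be an admissible solution. By (P1), we can increase some coordinate $l$ of $w^i$ by one and obtain a vector $y\in P$ between $w^i$ and $x$. If $l=i$, then $y$ is an admissible solution with $y_i=a_i+1$. Otherwise the odd coordinates of $y-x$ are $i$ and $l$, and Lemma 4.3 gives an admissible solution whose $i$-th coordinate is $a_i\pm1$. This gives condition 2 for the next stage. The solution $x$ appears only in the analysis; computing the $a_i$ does not require it. □

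## 5. Additive approximation

The only exponential part of the algorithm is the search through the $2^p$ vectors. Replacing it by local search gives an error that depends on $t$ alone.

**Theorem 5.1.** *Given a graph $G$, an independence oracle, and an integer $1\le s\le n$, an independent matching of size at least $\nu(G,\mathcal M)-t/s$ can be found deterministically in time $\binom{t+s}{s}^2n^{O(1)}$.*

We use the following analysis of local search, stated in [5, §1.1] and proved in §9 of that paper.

**Theorem 5.2** (Hajiaghayi and Mittal). *Let $F$ be a feasible family of pairs in a matroid parity instance. Suppose that no feasible family arises from $F$ by inserting at most $s$ pairs and deleting one pair fewer than is inserted. Then every feasible family has at most $(1+1/s)|F|$ pairs.*

The same conclusion was proved earlier for exchanges of up to $5^{\lceil s/2\rceil}$ pairs [10, §3]. That version already suffices for a polynomial running time when $s$ is fixed.

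To turn this relative guarantee into an additive one, we show that any count vector is close to an optimal one. The next lemma is a proximity statement of the kind studied for group-labeled bases (see [11]). We prove the case we need directly.

**Lemma 5.3.** *Let $y\ne z$ be vectors of equal size in $P$ that differ in $\sigma$ coordinates. Suppose that $z$ is the only vector $w\in P$ of this size that lies between $y$ and $z$ and satisfies $w\equiv z$. Then $\|y-z\|_1\le2(\sigma-1)$.*

*Proof of Theorem 5.1.* We maintain $k$, the list of matchings, $D$ and $A$ as in §4. In each round, let $P$ be the set of count vectors of $\mathcal M/A$ with respect to the $q\le t$ components of $G-A$ that contain an edge.

Start from $x=0$. As long as possible, replace $x$ by a vector $x-2g+2h\in P$, where $g,h$ are nonnegative integer vectors with $|h|=|g|+1\le s$. There are at most $n$ replacements, and at most $\binom{q+s}{s}^2$ candidates for each. We claim that the final vector satisfies
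$$\mu(A)\le |x|/2+q/s.\tag{5.1}$$

This is trivial if $q=0$. Otherwise, use (P1) to extend $x$ to a vector $y\ge x$ of maximum size in $P$. In the same way, there is a vector $z\in P$ of maximum size with $\sum_i\lfloor z_i/2\rfloor=\mu(A)$. Choose such a $z$ with $\|y-z\|_1$ as small as possible.

The value $\sum_i\lfloor z_i/2\rfloor$ depends only on the size and the parities of $z$. So either $y=z$ or Lemma 5.3 applies. In both cases $\sum_i(y_i-z_i)^+\le q-1$. Let $x^*_i=2\lfloor z_i/2\rfloor$. Then $x^*\in P$, $|x^*|=2\mu(A)$, and
$$\sum_i(x_i-x^*_i)^+\le(q-1)+q<2q.$$

In the matroid $\widehat{\mathcal M}$, pair $(i,2j-1)$ with $(i,2j)$. The sets $S(x)$ and $S(x^*)$ become feasible families of pairs $F$ and $F^*$, with $|F\setminus F^*|<q$. Restrict the matroid to $S(x)\cup S(x^*)$ and contract the common pairs. In this parity instance, $F\setminus F^*$ satisfies the hypothesis of Theorem 5.2, since an improving exchange would give a replacement for $x$. The family $F^*\setminus F$ is feasible as well. Hence
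$$\mu(A)-|x|/2=|F^*\setminus F|-|F\setminus F^*|\le |F\setminus F^*|/s\le q/s,$$
which proves (5.1).

If $|x|/2>k-r(A)$, then $x$ gives a matching to which Lemma 3.5 applies. We update the list with the resulting improvement and begin a new round. Otherwise (3.1) and (5.1) give $\nu\le k+t/s$, and we output a listed matching. As before, there are $O(n^2)$ rounds. □

*Proof of Lemma 5.3.* We first show that $|y_i-z_i|=1$ for some $i$. Suppose that this fails. Choose $i$ with $y_i\ne z_i$, and starting from $w=z$, take a step at $i$ toward $y$. Now $w-z$ has exactly two odd coordinates, $i$ and some $j$.

As long as $|w_j-z_j|=1$, we have $w_j\ne y_j$, so we can take a step at $j$ toward $y$. The second coordinate that moves cannot be $i$, for then $w\equiv z$ and $w\ne z$. It therefore becomes the new $j$.

Each step brings $w$ closer to $y$, so we eventually reach $|w_j-z_j|\ge3$. Apply Lemma 4.3 to $w$ and $z$, with $j$ as the distinguished coordinate. It gives a vector $w'\equiv z$ of the same size in $P$, between $y$ and $z$, with $|w'_j-z_j|\ge2$. This contradicts the hypothesis.

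We finish by induction on $\sigma$, noting that $\sigma\ge2$. Choose $i$ with $|y_i-z_i|=1$, and let $y'$ be obtained from $y$ by a step at $i$ toward $z$. If $y'=z$, then $\|y-z\|_1=2\le2(\sigma-1)$. Otherwise $y'$ and $z$ satisfy the hypothesis and differ in at most $\sigma-1$ coordinates. Thus $\|y-z\|_1\le2+2(\sigma-2)$. □

## 6. Lower bounds and the LP relaxation

### 6.1. Oracle complexity

The next theorem places copies of the construction of Lovász [14] and of Jensen and Korte [8] on an induced matching. We include the proof to record the dependence on $t$.

**Theorem 6.1.** *Fix a graph $G$ and an integer $1\le d\le t/2$, and let $h=\lfloor t/d\rfloor$. Consider a randomized algorithm that, for every matroid $\mathcal M$ on $V$, finds an independent matching of size greater than $\nu(G,\mathcal M)-d$ with probability at least $2/3$. In the worst case it makes at least*
$$\frac{2}{3d}\binom{h}{\lfloor h/2\rfloor}-1$$
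*queries, even if it has a rank oracle. In particular, for $t\ge 2$, exact solution requires $\Omega(2^t/\sqrt t)$ queries.*

*Proof.* Take $d$ disjoint blocks of $h$ edges from an induced matching, with vertex sets $U_1,\dots,U_d$. Let $\ell=\lfloor h/2\rfloor$, and let $\mathcal F_j$ be the family of unions of $\ell$ edges of block $j$.

For any family of excluded sets $\mathcal X\subseteq\mathcal F_j$, the subsets of $U_j$ of size at most $2\ell$ that are not in $\mathcal X$ are the independent sets of a matroid. Augmentation holds because a set of size $2\ell-1$ lies in at most one member of $\mathcal F_j$. An excluded set has rank $2\ell-1$, and every other set $T$ has rank $\min\{|T|,2\ell\}$.

Choose $F_j\in\mathcal F_j$ uniformly at random for each $j$. Let $\mathcal M$ be the direct sum of the matroids that exclude $\mathcal F_j\setminus\{F_j\}$, with all remaining vertices as loops. Define $\mathcal M_0$ in the same way, but excluding all of $\mathcal F_j$. A set $S$ has the same rank in both matroids unless $S\cap U_j=F_j$ for some $j$.

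Since the matching is induced, independent matchings use only edges of the blocks. Thus $\nu(G,\mathcal M)=d\ell$, and a successful output covers exactly $F_j$ in some block $j$.

Suppose that the algorithm makes at most $Q$ queries. Fix its random bits and run it on $\mathcal M_0$. Its queries and the vertex set of its output are at most $Q+1$ sets, none of which depends on the $F_j$. Unless one of them meets some $U_j$ in exactly $F_j$, the run on $\mathcal M$ is identical and fails. Hence
$$\frac23\le \frac{d(Q+1)}{\binom h\ell}.\qquad\square$$

For comparison, the algorithm of §5, run with $s=\max\{1,\lceil q/d\rceil\}$ in each round, has error at most $d$ and takes time $(e(d+1))^{2\lceil t/d\rceil}n^{O(1)}$. So for approximation, the exponents in our upper and lower bounds differ by a factor $O(\log(d+1))$. For exact solution, Theorems 4.1 and 6.1 agree up to a polynomial factor.

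**Corollary 6.2.** *Unweighted matroid matching with an independence oracle is solvable in polynomial time on a class of graphs if and only if $t(G)=O(\log n)$ on the class. If the class is closed under induced subgraphs, this holds if and only if $t(G)$ is bounded on the class.*

*Proof.* The first statement combines Theorems 4.1 and 6.1. If $t$ is unbounded on a class closed under induced subgraphs, then the class contains arbitrarily large graphs with $t=n/2$. □

The condition is typical for dense random graphs. Start from any graph, and add each missing edge independently with a fixed probability $p>0$. The probability that there is an induced matching of size $\tau$ is at most
$$n^{2\tau}(1-p)^{2\tau(\tau-1)}.$$
This is at most $n^{-2\tau}$ when $\tau\ge1+2\ln n/p$. So with probability tending to 1, the algorithm is polynomial on the resulting graph for all matroids at once, including those chosen after the graph is known.

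### 6.2. The integrality gap

Written on the original graph, the natural relaxation studied in [10, §4] is
$$LP(G,\mathcal M)=\max\Big\{\sum_{e\in E}y_e\ :\ y\ge0,\ \ \sum_{v\in S}\sum_{e\ni v}y_e\le r(S)\ \text{ for all }S\subseteq V\Big\}.$$

**Theorem 6.3.** *For every graph $G$,*
$$\frac{t-1}{2}\ \le\ \max_{\mathcal M}\big(LP(G,\mathcal M)-\nu(G,\mathcal M)\big)\ \le\ \frac t2,$$
*where the maximum is over all matroids on $V$.*

*Proof.* Let $A$ attain the minimum in Theorem 3.2, and let $U$ be the union of the components of $G-A$ that contain an edge. For a feasible $y$, write $x(S)=\sum_{v\in S}\sum_{e\ni v}y_e$. Every edge meets $A$ or has both ends in $U$, so
$$\sum_e y_e\le x(A)+\tfrac12x(U)=\tfrac12x(A)+\tfrac12x(A\cup U)\le r(A)+\tfrac12r_{\mathcal M/A}(U).$$
The set $U$ consists of at most $t$ components. Taking a base of $U$ in $\mathcal M/A$ therefore shows that $\mu(A)\ge\frac12(r_{\mathcal M/A}(U)-t)$. Hence $LP\le\nu+t/2$.

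For the lower bound we may assume $t\ge1$, and we use the example of [10, §4.1] on an induced matching $u_1v_1,\dots,u_tv_t$. A set of its vertices is independent if it contains both ends of at most one edge, and all other vertices are loops. Then $\nu=1$.

Put $y_e=1$ on $u_1v_1$ and $y_e=1/2$ on the other edges of the matching. The vertex sums of $y$ are the average of the incidence vectors of the independent sets $\{u_1,v_1,u_2,\dots,u_t\}$ and $\{u_1,v_1,v_2,\dots,v_t\}$. So $y$ is feasible, and $LP\ge(t+1)/2$. □

### 6.3. Weights

**Proposition 6.4.** *For every $h\ge2$, there is a graph with $2h$ vertices, $t=1$ and vertex weights in $\{0,1\}$ on which finding an independent matching of maximum covered weight requires $\Omega(2^h/\sqrt h)$ queries in the worst case.*

*Proof.* Take disjoint edges $u_1v_1,\dots,u_hv_h$ and make $\{v_1,\dots,v_h\}$ a clique. Every edge meets the clique, so $t=1$. Give weight 1 to each $u_i$ and weight 0 to each $v_i$.

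Use the matroid from the proof of Theorem 6.1, with the edges $u_iv_i$ as a single block. Its rank is $2\ell$, so an independent matching of weight $\ell$ consists of $\ell$ of the edges $u_iv_i$. The unique optimum therefore covers the hidden set $F_1$, and the same argument applies. □

## 7. Conclusion

For unweighted matroid matching with an oracle, the induced matching number determines both the complexity of exact solution and the additive gap of the natural LP. Proposition 6.4 shows that vertex weights call for a different parameter.

A natural candidate is the largest length $u(G)$ of a sequence of pairwise non-adjacent vertices in which each vertex has a neighbor adjacent to none of its predecessors. This parameter is at least $t(G)$, and it equals $h$ on the graph of Proposition 6.4. We have not proved the following.

**Conjecture 1.** *Vertex-weighted matroid matching with an independence oracle is solvable in polynomial time on every class of graphs on which $u(G)$ is bounded.*

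It would also be interesting to reduce the polynomial factor in Theorem 4.1, which we have not tried to optimize.
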